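# Conditional negative dependence forces covariance faithfulness

Claude

*Autonomous unpublished manuscript*

**Résumé :** La fidélité d'une loi à son graphe de covariance est d'ordinaire une hypothèse. Nous montrons qu'elle découle de la dépendance négative conditionnelle. Un vecteur aléatoire réel est fidèle à son graphe de covariance dès que ses régressions restent négatives après conditionnement par un pavé, sans hypothèse de densité ni de support. Il en va de même sous la régression négative ordinaire si la loi est équivalente au produit de ses marges, et pour les vecteurs de comptages bornés dont le polynôme générateur est stable. Sous la première condition, chaque chemin du graphe passant par l'ensemble conditionnant fournit une minoration de la dépendance conditionnelle, indépendante de la dimension. Enfin, à partir de quatre variables, nous déterminons toutes les configurations de signes qui imposent la fidélité à un graphe. À inversion des variables près, il y en a deux pour les lois gaussiennes, et une seule, la négative, pour les lois binaires.

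**Abstract :** Faithfulness to the covariance graph is usually an assumption. We show that it follows from conditional negative dependence. A real random vector is faithful to its covariance graph whenever its regressions remain negative after conditioning on boxes, with no condition on the density or the support. This covers every binary law with nonpositive conditional covariances, in particular every Rayleigh measure. The same conclusion holds under ordinary negative regression if the law is equivalent to the product of its marginals, and for bounded count vectors with a stable generating polynomial. Under the first condition, each path through the conditioning set gives a lower bound on conditional dependence that involves neither the dimension nor the size of that set. Finally, for at least four variables, we determine all sign patterns of conditional covariances that force faithfulness to a graph. Up to reversing variables, there are two for nonsingular Gaussian laws, dual to each other. For binary laws, even strictly positive ones, only the negative pattern remains.

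**Key Words :** Graphical models, faithfulness, covariance graphs, concentration graphs, negative dependence, strongly Rayleigh measures

In high dimension, conditional independence given many variables is hard to test. Network reconstruction therefore often relies on tests with few conditioning variables (see Wille and Bühlmann (2006)), and appeals to *faithfulness* to infer the remaining statements. Malouche and Rajaratnam (2009) compared the two versions of this assumption, one for covariance graphs and one for concentration graphs. They showed that either version forces the connected components of the other graph to be complete. One would like to know which natural classes of distributions satisfy these assumptions automatically.

The known sufficient conditions mostly concern trees or positive dependence. Becker *et al.* (2000) treated binary and Gaussian laws on concentration trees, and Malouche and Rajaratnam (2011) treated Gaussian covariance trees. Peña (2013) read dependences from a unique connecting path of a covariance graph. Sadeghi (2017) characterized faithfulness by axioms on the independence model. A Gaussian law with nonnegative partial correlations is faithful to its concentration graph (Slawski and Hein (2015)). Fallat *et al.* (2017) state an extension to totally positive laws, to which we return below. Inverting the covariance matrix turns the Gaussian result into one on covariance graphs, but this device is not available for general laws. For determinantal processes, Tadić (2014) described independence given particular configurations of the conditioning variables.

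We prove covariance faithfulness for large classes of negatively dependent laws, discrete or continuous, on arbitrary graphs. We also show that, for binary laws, no other sign condition forces faithfulness.

Let $\mathbf X_V=(X_v,\ v\in V)$ be a real random vector with law $P$, where $V$ is finite. Its *covariance graph* $G_0$ joins $u$ and $v$ when $X_u\not\perp\!\!\!\perp X_v$. The law is *covariance faithful* if, for all disjoint $A,B,S\subseteq V$ with $A,B$ non-empty,

$$\mathbf X_A\perp\!\!\!\perp \mathbf X_B\mid \mathbf X_S\iff\text{no path of }G_0\text{ inside }A\cup B\cup S\text{ joins }A\text{ to }B. \tag{1}$$

The *concentration graph* $G$ joins $u$ and $v$ when $X_u\not\perp\!\!\!\perp X_v\mid \mathbf X_{V\setminus\{u,v\}}$. The law is *concentration faithful* if the left side of (1) holds exactly when $S$ separates $A$ from $B$ in $G$. Both definitions include the global Markov property.

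We use two forms of negative dependence. A *box* is a product of intervals, bounded or not.

**(N)** For all $i\neq k$, all $a,b\in\mathbb R$, and every box $\mathcal B$ of positive probability whose $i$-th side is $\mathbb R$,
$$\operatorname{Cov}\big(1_{\{X_i>a\}},1_{\{X_k>b\}}\mid \mathbf X_V\in\mathcal B\big)\le 0 .$$

**(R)** For all $i$, all $S\subseteq V\setminus\{i\}$ and all $a\in\mathbb R$, the function $x_S\mapsto P(X_i>a\mid \mathbf X_S=x_S)$ is nonincreasing in each coordinate on some Borel set of full measure.

Condition (N) is implied by the property "RR$_2$ in pairs" of Block *et al.* (1982). For binary variables, (N) says exactly that $\operatorname{Cov}(X_u,X_v\mid \mathbf X_S=x_S)\le0$ whenever the conditioning event has positive probability. This is *conditional negative correlation*, and it holds for all Rayleigh measures (see Kahn and Neiman (2010)).

Condition (R) is the one-variable case of the negative regression of Dubhashi and Ranjan (1998). It holds for nonsingular Gaussian laws with nonpositive correlations, because the principal submatrices of their covariance matrix have entrywise nonnegative inverses. It then holds for their copulas as well.

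A polynomial is *stable* if it has no zero at which all variables have positive imaginary part. A law on $\{0,1\}^V$ is *strongly Rayleigh* if its generating polynomial $E\prod_v z_v^{X_v}$ is stable. Examples are random spanning trees, determinantal processes with Hermitian kernel, and symmetric exclusion started from a fixed configuration. We use two facts from Borcea *et al.* (2009).

* **(SR1)** Strongly Rayleigh laws have nonpositive covariances, and the class is closed under conditioning on coordinates. Hence they satisfy (N).
* **(SR2)** Every strongly Rayleigh law is a marginal of a strongly Rayleigh law whose coordinates have a constant sum (their Theorem 4.2).

Our first result turns the covariance faithfulness assumption into a conclusion.

**Theorem 1.** The law $P$ is covariance faithful in each of the following cases.

i. $P$ satisfies (N).

ii. $P$ satisfies (R) and has the same null sets as the product of its marginals.

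iii. $\mathbf X_V$ takes finitely many values in $\mathbb N^V$ and its generating polynomial is stable.

Case iii includes the occupation numbers of urns receiving independent balls, each ball with its own distribution. In all three cases, conditioning of order zero determines every conditional independence. In particular the components of $G$ are complete, so the conclusion of Malouche and Rajaratnam (2009) holds for these laws without any faithfulness assumption. Every graph occurs as $G_0$: take the Gaussian law whose covariance matrix is the identity minus a small multiple of the adjacency matrix. Examples 1 and 2 below show that negative association is not enough, and that the support condition in ii cannot be dropped.

As a statistical consequence, let $P$ be a law on $\{-1,1\}^p$ that satisfies (N) and whose nonzero covariances have modulus at least $\eta$. Threshold the sample covariances of $n$ independent observations at $\eta/2$, and apply (1). Then all conditional independence statements are decided correctly with probability at least $1-p(p+1)e^{-n\eta^2/72}$, and no sparsity is needed. This follows from Hoeffding's inequality, applied with tolerance $\eta/6$ to the first and mixed second moments.

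The second result is quantitative. Fix thresholds $a_v$, and put $\xi_v=1$ if $X_v>a_v$ and $\xi_v=-1$ otherwise. For distinct $i,j\notin S$, write
$$c_{uv}=|\operatorname{Cov}(\xi_u,\xi_v)|,\qquad w_S(i,j)=E\,|\operatorname{Cov}(\xi_i,\xi_j\mid \mathbf X_S)| .$$

**Theorem 2.** Let $i=v_0,v_1,\dots,v_m=j$ be distinct vertices, with $m\geq2$, $i,j\notin S$ and $v_1,\dots,v_{m-1}\in S$.

i. If $P$ satisfies (N), then $w_S(i,j)\ge c_{ij}$ and
$$w_S(i,j)\ \ge\ \big(66\lceil\log_2 m\rceil\big)^{-(m-1)}\prod_{t=1}^m c_{v_{t-1}v_t}.$$

ii. If $P$ is strongly Rayleigh and $\xi_v=2X_v-1$, then for every partition $S\cup\{i,j\}=A\cup B$ with $i\in A$ and $j\in B$,
$$24^{-(m-1)}\prod_{t=1}^m c_{v_{t-1}v_t}\ \le\ w_S(i,j)\ \le\sum_{a\in A,\ b\in B}c_{ab}.$$

The lower bounds use a single path, whatever the rest of the graph and the size of $S$. We do not know whether the logarithm in i can be removed.

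The third result is a converse. A *sign pattern* assigns a sign $s_{uv}=\pm1$ to each pair of vertices. A binary or Gaussian law *has pattern* $s$ if $s_{uv}\operatorname{Cov}(X_u,X_v\mid \mathbf X_S)\ge0$ almost surely, for all distinct $u,v$ and all $S\subseteq V\setminus\{u,v\}$. Thus no association is ever reversed by conditioning. The *sign of a triangle* $uvw$ is $s_{uv}s_{uw}s_{vw}$. It does not change when the order of the values of a variable is reversed.

"Faithful to some graph" refers to the chain mixed graphs of Sadeghi (2017). These include undirected, bidirected, directed acyclic and ancestral graphs.

**Theorem 3.** Let $|V|\ge4$ and let $s$ be a sign pattern.

i. All strictly positive binary laws with pattern $s$ are faithful to some graph if and only if all triangles of $s$ are negative. In that case every binary law with pattern $s$ is covariance faithful.

ii. All nonsingular Gaussian laws with pattern $s$ are faithful to some graph if and only if all triangles of $s$ have the same sign. These laws are covariance faithful if the sign is negative, and concentration faithful if it is positive.

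For Gaussian laws, then, the two dual faithfulness assumptions are the only ones that signs can enforce. For binary laws the duality breaks in favour of covariance graphs.

With all signs positive, the binary example in our proof is strictly positive and totally positive of order two, yet it is not singleton-transitive. So the singleton-transitivity in Theorem 5.3 of Fallat *et al.* (2017), and the faithfulness theorem of their Section 6, do not hold in the stated generality. Their Gaussian case is unaffected, and we rely on neither statement.

The proofs borrow several ideas. The monotonicity in Lemma 1 mirrors the upward stability of Fallat *et al.* (2017). Lemma 2 is the analogue of a theorem of Newman (1984) on negatively associated variables. The polynomials in Lemma 4 are Rayleigh differences, for which identities of a similar kind are familiar (see Wagner and Wei (2009)).

The main difficulty is that the two halves of a path might be active at different values of the conditioning variables. Under (N) we exclude this by the multiplicativity of the Mahler measure, and under (R) by a zero-one argument.

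**Lemma 1.** Assume (N) or (R), and let $i,j\notin S$ be distinct. Then $\operatorname{Cov}(\xi_i,\xi_j\mid\mathbf X_S)\le0$ almost surely. Moreover, for every $U\subseteq S$:

i. under (N), $E|\operatorname{Cov}(\xi_i,\xi_j\mid\xi_U)|\le w_S(i,j)$;

ii. under (R), $w_U(i,j)\le w_S(i,j)$.

*Proof.* Assume (N). For a finite partition $\mathcal P$ of $\mathbb R^S$ into boxes, put $w(\mathcal P)=-E\operatorname{Cov}(\xi_i,\xi_j\mid\mathcal P)$. By (N), the covariance in each cell is nonpositive.

Split one cell at a threshold of a coordinate $k\in S$, into parts of conditional probabilities $q,1-q\in(0,1)$. The covariance in the cell equals the average of the covariances in the two parts, plus $q(1-q)d_id_j$. Here $d_v$ is the mean of $\xi_v$ in the upper part minus its mean in the lower part. By (N), $d_i\le0$ and $d_j\le0$, so splitting does not decrease $w$.

Start from the partition generated by $\xi_U$, and perform a sequence of such splits that generates the Borel sets of $\mathbb R^S$. Martingale convergence gives the first assertion and i.

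Assume (R). We use Chebyshev's inequality: two nonincreasing functions of a real random variable have nonnegative covariance, and it is positive if neither is almost surely constant. Since $E[\xi_i\mid X_j,\mathbf X_S]$ is nonincreasing in $X_j$ and $\xi_j$ is nondecreasing, the first assertion follows. For $k\notin U\cup\{i,j\}$, the law of total covariance gives

$$w_{U\cup\{k\}}(i,j)-w_U(i,j)=E\operatorname{Cov}\big(E[\xi_i\mid X_k,\mathbf X_U],\,E[\xi_j\mid X_k,\mathbf X_U]\ \big|\ \mathbf X_U\big). \tag{2}$$

The right side is nonnegative by Chebyshev's inequality, which proves ii. ∎

**Lemma 2.** Assume (N) or (R). If $A,B$ are disjoint and no edge of $G_0$ joins them, then $\mathbf X_A\perp\!\!\!\perp\mathbf X_B$.

*Proof.* We use induction on $|A|+|B|$. The claim is clear if one set is empty or both are singletons. Otherwise we may assume $|B|\ge2$. Choose $i\in A$ and $j\in B$, and put $R=(A\cup B)\setminus\{i,j\}$. By induction,
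$$\mathbf X_A\perp\!\!\!\perp\mathbf X_{B\setminus\{j\}},\qquad \mathbf X_A\perp\!\!\!\perp X_j,\qquad \mathbf X_{A\setminus\{i\}}\perp\!\!\!\perp\mathbf X_B .$$

The first statement gives $E[\xi_i\mid\mathbf X_R]=E[\xi_i\mid\mathbf X_{A\setminus\{i\}}]$. The second then gives
$$E\operatorname{Cov}(\xi_i,\xi_j\mid\mathbf X_R)=E\big[(\xi_i-E[\xi_i\mid\mathbf X_{A\setminus\{i\}}])\,\xi_j\big]=0 .$$
By Lemma 1 the conditional covariance is nonpositive, so it vanishes almost surely. The thresholds are arbitrary, hence $X_i\perp\!\!\!\perp X_j\mid\mathbf X_R$.

Contraction with the first statement gives $X_i\perp\!\!\!\perp\mathbf X_B\mid\mathbf X_{A\setminus\{i\}}$. Contraction with the third gives the result. ∎

Call a threshold $a_v$ *proper* if $0<P(X_v>a_v)<1$.

**Lemma 3.** Assume (N). If $uv$ is an edge of $G_0$, then $c_{uv}>0$ for all proper thresholds $a_u,a_v$.

*Proof.* Put $C(a,b)=\operatorname{Cov}(1_{\{X_u>a\}},1_{\{X_v>b\}})\le0$. Suppose that $C(a,b)=0$ with $b$ proper. We show that $C(a,b')=0$ for every $b'\neq b$.

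The points $b,b'$ cut the line into intervals $I_1<I_2<I_3$, closed on the right. Put
$$p_t=P(X_v\in I_t),\qquad e_t=\operatorname{Cov}(1_{\{X_u>a\}},1_{\{X_v\in I_t\}}),$$
so that $e_1+e_2+e_3=0$.

If $b'<b$, then $e_3=0$ and $p_3>0$. Condition (N) given $X_v\in I_2\cup I_3$ reads $e_3p_2\le e_2p_3$. Hence $C(a,b')=e_2\ge0$.

If $b'>b$, then $e_1=0$ and $p_1>0$. Condition (N) given $X_v\in I_1\cup I_2$ reads $e_2p_1\le e_1p_2$. Hence $C(a,b')=-e_2\ge0$.

In both cases $C(a,b')=0$. If $a$ is also proper, exchanging the roles of $u$ and $v$ shows that $C$ vanishes identically. Then $X_u\perp\!\!\!\perp X_v$, so $uv$ is not an edge. ∎

The next lemma needs no sign condition. It says that cancellations cannot hide a path from all subsets of its interior at once.

**Lemma 4.** Let $\xi$ be any random vector with values in $\{-1,1\}^V$. Let $i=v_0,\dots,v_m=j$ be distinct, with $m\ge2$, and put
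$$T=\{v_1,\dots,v_{m-1}\},\qquad W=\max_{U\subseteq T}E|\operatorname{Cov}(\xi_i,\xi_j\mid\xi_U)| .$$
Then
$$\prod_{t=1}^m c_{v_{t-1}v_t}\le\big(66\lceil\log_2m\rceil\big)^{m-1}\,W .$$
If $(1+\xi)/2$ is strongly Rayleigh, then $66\lceil\log_2m\rceil$ may be replaced by $24$.

*Proof.* For $U\subseteq V$ and $y\in\mathbb C^U$, put $\pi_U=\prod_{t\in U}(1+y_t\xi_t)$. For distinct $u,v\notin U$, define the polynomials
$$F_U(y)=E\pi_U,\qquad D^U_{uv}(y)=E[\xi_u\pi_U]\,E[\xi_v\pi_U]-E[\pi_U]\,E[\xi_u\xi_v\pi_U].$$
Setting $y_t=0$ removes $t$ from $U$, and $|D^\emptyset_{uv}|=c_{uv}$.

Fix $0<r\le1$. For a polynomial $Q$, let $M(Q)$ be the geometric mean of $|Q|$ over the torus on which all $|y_t|=r$, with $M(0)=0$. This is the measure of Mahler (1962). It is multiplicative and is at most the $L^2$ norm of $Q$ on the torus. By Jensen's formula, $M(\alpha+\beta y)=\max(|\alpha|,r|\beta|)$ in one variable, and $M$ does not increase when a variable is set to zero.

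*Step 1: joining two paths.* Let $U=R\cup\{k\}$ with $k\notin R$. Write
$$E\pi_U=a+by_k,\quad E[\xi_u\pi_U]=a_u+b_uy_k,\quad E[\xi_v\pi_U]=a_v+b_vy_k,\quad E[\xi_u\xi_v\pi_U]=a'+b'y_k,$$
where the coefficients are polynomials in $y_R$. Then $D^U_{uv}=H(1,y_k)$, where
$$H(z_0,z_1)=(a_uz_0+b_uz_1)(a_vz_0+b_vz_1)-(az_0+bz_1)(a'z_0+b'z_1).$$
The second product vanishes at $(b,-a)$, so
$$H(b,-a)=(a_ub-ab_u)(a_vb-ab_v)=D^R_{uk}\,D^R_{kv}.$$

Fix $y_R$ and factor $H$ over $\mathbb C$ into two linear forms $\alpha z_0+\beta z_1$. Each of them satisfies
$$|\alpha b-\beta a|\le\frac2r\max(|\alpha|,r|\beta|)\,\max(|a|,r|b|).$$
Therefore $|D^R_{uk}D^R_{kv}|\le4r^{-2}M_k(D^U_{uv})\,M_k(F_U)^2$, where $M_k$ is the geometric mean in $y_k$ alone. Taking the geometric mean in $y_R$ gives

$$M(D^R_{uk})\,M(D^R_{kv})\le4r^{-2}\,M(D^U_{uv})\,M(F_U)^2 . \tag{3}$$

*Step 2: bisection.* For $0\le p<q\le m$, put $T_{pq}=\{v_{p+1},\dots,v_{q-1}\}$ and $\mu_{pq}=M(D^{T_{pq}}_{v_pv_q})$. Let $p<l<q$. Apply (3) with $U=T_{pq}$ and $k=v_l$, and set the superfluous variables on the left to zero. This gives

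$$\mu_{pl}\,\mu_{lq}\le4r^{-2}\,\mu_{pq}\,M(F_{T_{pq}})^2 . \tag{4}$$

All coefficients of $F_U$ have modulus at most one, so Parseval's identity gives $M(F_U)^2\le(1+r^2)^{|U|}$.

Bisect $[0,m]$ at integer midpoints until only unit intervals remain. This takes $m-1$ splits in $L=\lceil\log_2m\rceil$ rounds. Within one round, the sets $T_{pq}$ of the intervals being split are disjoint subsets of $T$. Since $\mu_{t-1,t}=c_{v_{t-1}v_t}$, repeated use of (4) yields

$$\prod_{t=1}^m c_{v_{t-1}v_t}\le(4r^{-2})^{m-1}(1+r^2)^{L(m-1)}\,\mu_{0m}. \tag{5}$$

*Step 3: return to probabilities.* Let $x\in\{-1,0,1\}^T$ have support $U$. At $y=x$ we have $\pi_T=2^{|U|}1_{\{\xi_U=x_U\}}$. Hence
$$|D^T_{ij}(x)|=4^{|U|}\,P(\xi_U=x_U)^2\,|\operatorname{Cov}(\xi_i,\xi_j\mid\xi_U=x_U)|,$$
read as zero if the event is null. The sum of these values over all $x$ with support $U$ is at most $4^{|U|}W$.

The polynomial $D^T_{ij}$ has degree at most two in each variable, so it can be interpolated from $\{-1,0,1\}^T$. On the unit disc, the Lagrange polynomial $1-y^2$ has modulus at most $2$, and $y(y\pm1)/2$ has modulus at most $1$. Thus

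$$\mu_{0m}\le\sum_{U\subseteq T}2^{|T|-|U|}\,4^{|U|}\,W=6^{m-1}W . \tag{6}$$

Take $r^2=1/L$ in (5). Since $(1+1/L)^L\le e$ and $24e<66$, the first claim follows from (6).

*Step 4: the strongly Rayleigh case.* By (SR2), the generating polynomial $g_U$ of $(1+\xi_U)/2$ is obtained from a homogeneous stable polynomial by setting some variables equal to $1$. Multiplying all variables by $\sqrt{-1}$ shows that a homogeneous stable polynomial has no zero at which all variables have positive real part. The same is then true of $g_U$.

Now
$$F_U(y)=g_U(z)\prod_{t\in U}(1-y_t),\qquad z_t=\frac{1+y_t}{1-y_t},$$
so $F_U$ has no zero in the open unit polydisc. For $r<1$, the mean value property gives $M(F_U)=|F_U(0)|=1$. Hence (5) holds without the factor $(1+r^2)^{L(m-1)}$. Use (6) and let $r\to1$. ∎

**Proof of Theorem 2.** Lemma 1.i gives $c_{ij}\le w_S(i,j)$ and $W\le w_S(i,j)$. The lower bounds follow from Lemma 4.

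For the upper bound in ii, define for $U\subseteq S$
$$\Phi(U)=\sum_{a\in A\setminus U,\ b\in B\setminus U}w_U(a,b).$$
Then $\Phi(\emptyset)$ is the claimed bound and $\Phi(S)=w_S(i,j)$. It suffices to show that $\Phi(U\cup\{k\})\le\Phi(U)$ for $k\in S\setminus U$. By symmetry assume $k\in A$.

Condition on a value of $\xi_U$. Under this conditional law, put $\gamma_{uv}=-\operatorname{Cov}(\xi_u,\xi_v)\ge0$ and $\sigma^2=\operatorname{Var}(\xi_k)$. If $\sigma^2=0$, conditioning on $\xi_k$ changes nothing. Otherwise it replaces $\gamma_{ab}$, on average, by $\gamma_{ab}+\gamma_{ak}\gamma_{kb}/\sigma^2$.

In the extension given by (SR2), the covariances of $\xi_k$ with all coordinates sum to zero. All but $\sigma^2$ are nonpositive by (SR1). Therefore $\sum_{a\neq k}\gamma_{ak}\le\sigma^2$. The added terms thus total at most $\sum_b\gamma_{kb}$, which is exactly the amount lost by removing $k$ from the sum. Averaging over $\xi_U$ finishes the proof. ∎

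**Proof of Theorem 1.** We first treat cases i and ii.

Suppose that no path inside $A\cup B\cup S$ joins $A$ to $B$. Then this set splits into $A'\supseteq A$ and $B'\supseteq B$, with no edge between $A'$ and $B'$. Lemma 2 gives $\mathbf X_{A'}\perp\!\!\!\perp\mathbf X_{B'}$, and hence $\mathbf X_A\perp\!\!\!\perp\mathbf X_B\mid\mathbf X_S$.

Conversely, suppose that such a path exists, and take a shortest one, $i=v_0,\dots,v_m=j$. It is an induced path with $i\in A$, $j\in B$ and interior $T\subseteq S$. It suffices to find thresholds for which $w_S(i,j)>0$.

*Case i.* No variable on the path is almost surely constant, so each has a proper threshold. With these thresholds, Lemma 3 makes every $c_{v_{t-1}v_t}$ positive. Theorem 2.i applies if $m\ge2$, and Lemma 1.i applies if $m=1$.

*Case ii.* By Lemma 1.ii it suffices to obtain $w_T(i,j)>0$. We prove this for all induced paths by induction on $m$, the case $m=1$ being the definition of an edge.

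Let $m\ge2$, and put $k=v_1$ and $R=T\setminus\{k\}$. By induction, $X_k\not\perp\!\!\!\perp X_j\mid\mathbf X_R$. So we can choose $a_j$ such that, with positive probability, $E[\xi_j\mid X_k,\mathbf X_R]$ is a nonconstant function of $X_k$ given $\mathbf X_R$. Since $ik$ is an edge, we can choose $a_i$ such that $E[\xi_i\mid X_k]$ is not constant. Put
$$f(x_k,x_R)=E[\xi_i\mid X_k=x_k,\mathbf X_R=x_R]-E\xi_i .$$
The path is induced, so $X_i\perp\!\!\!\perp\mathbf X_R$ by Lemma 2. Hence $E[f\mid\mathbf X_R]=0$.

Let $\nu_v$ be the law of $X_v$ and $\nu_R=\bigotimes_{v\in R}\nu_v$. Let $Z$ be the set of $x_R$ for which $f(\cdot,x_R)=0$ holds $\nu_k$-almost everywhere. We claim that $\nu_R(Z)=0$.

Draw $x_R$ from $\nu_R$. Obtain $x_R'$ by redrawing one coordinate independently from its marginal. By (R), the support condition and Fubini's theorem, the following two properties hold almost surely.

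* The difference $f(\cdot,x_R')-f(\cdot,x_R)$ is either $\nu_k$-almost everywhere nonnegative or $\nu_k$-almost everywhere nonpositive.
* The function $f(\cdot,x'_R)$ has mean zero under a conditional law that is equivalent to $\nu_k$.

So $x_R\in Z$ implies $x_R'\in Z$, and conversely by symmetry. Redrawing all coordinates in turn shows that $1_Z$ agrees almost surely with an independent copy of itself. Hence $\nu_R(Z)\in\{0,1\}$. The value $1$ would give $f=0$ almost surely, contrary to the choice of $a_i$. This proves the claim.

Thus, for almost every value of $\mathbf X_R$, the function $f$ is nonzero and has mean zero, so it is not constant in $X_k$. With positive probability, both regressions in (2), taken with $U=R$, are then nonincreasing and nonconstant. The strict form of Chebyshev's inequality gives $w_T(i,j)>w_R(i,j)\ge0$.

*Case iii.* Choose integers $d_v\ge1$ with $X_v\le d_v$. Given $\mathbf X_V$, let the blocks $Y_v\in\{0,1\}^{d_v}$ be independent, each uniform among the vectors with $X_v$ ones. The generating polynomial of $Y$ is the polarization of that of $\mathbf X_V$. It is stable by the Grace–Walsh–Szegő theorem (see Borcea *et al.* (2009)). So $Y$ is covariance faithful, by (SR1) and case i.

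Each $Y_v$ determines $X_v$ and otherwise contains only independent noise. Hence $\mathbf X_A\perp\!\!\!\perp\mathbf X_B\mid\mathbf X_S$ if and only if $Y_A\perp\!\!\!\perp Y_B\mid Y_S$.

For $u\neq v$, every coordinate of $Y_u$ has covariance $\operatorname{Cov}(X_u,X_v)/(d_ud_v)$ with every coordinate of $Y_v$. So the covariance graph of $Y$ contains all edges between these two blocks or none. By (1) for $Y$, it contains none exactly when $X_u\perp\!\!\!\perp X_v$. Paths between blocks therefore project to walks of $G_0$, and paths of $G_0$ lift. This proves (1) for $\mathbf X_V$. ∎

**Proof of Theorem 3.** Two patterns with the same triangle signs differ only by reversals of variables. Indeed, fix a vertex $o$ and reverse variables so that all $s_{ov}=1$. Then $s_{uv}$ is the sign of the triangle $ouv$.

If all triangles are negative, we may therefore assume that all $s_{uv}=-1$. Theorem 1.i then applies to binary laws, and Theorem 1.ii to Gaussian laws. If all triangles are positive, we may assume that all $s_{uv}=1$. The inverse covariance matrix of a Gaussian law with this pattern has nonpositive off-diagonal entries. Such a law is concentration faithful (Slawski and Hein (2015)).

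It remains to construct counterexamples. We do so on four vertices, and take all other variables mutually independent and independent of these four.

*Binary laws.* Let $ijc$ be a positive triangle and $k$ a fourth vertex. After reversals, $s_{ic}=s_{jc}=s_{kc}=1$, and hence $s_{ij}=1$. Put $\alpha=s_{ik}$, $\beta=s_{jk}$ and $\delta=\varepsilon^{3/2}$, with $\varepsilon>0$ small.

All variables take values $\pm1$, and $X_c$ is uniform. Given $X_c$, each of $X_i,X_j,X_k$ has mean $\varepsilon X_c$, and their joint law is specified as follows.

* If $X_c=1$, then $X_j$ is independent of $(X_i,X_k)$, and $X_i,X_k$ have covariance $\alpha\delta$.
* If $X_c=-1$, then $X_i$ is independent of $(X_j,X_k)$, and $X_j,X_k$ have covariance $\beta\delta$.

This defines a strictly positive law, with
$$16\,P(x)=1+\varepsilon x_c(x_i+x_j+x_k)+\alpha\delta\,1_{\{x_c=1\}}x_ix_k+\beta\delta\,1_{\{x_c=-1\}}x_jx_k+O(\varepsilon^2).$$

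We check that it has pattern $s$. Every conditional covariance of $X_c$ with one of $X_i,X_j,X_k$ equals $\varepsilon+O(\delta)>0$.

The conditional covariances of $X_i$ and $X_k$ equal $\alpha\delta$ or $0$ when $X_c$ is given. They equal $\alpha\delta/2+O(\varepsilon^2)$ when it is not. The same holds for $X_j$ and $X_k$, with $\beta$ in place of $\alpha$.

Finally, for $C=\emptyset$ and for $C=\{k\}$ we have $X_i\perp\!\!\!\perp X_j\mid X_c,\mathbf X_C$. Since $X_c$ is binary, it follows that
$$\operatorname{Cov}(X_i,X_j\mid\mathbf X_C)=\frac{\operatorname{Cov}(X_i,X_c\mid\mathbf X_C)\operatorname{Cov}(X_j,X_c\mid\mathbf X_C)}{\operatorname{Var}(X_c\mid\mathbf X_C)}>0 .$$
So the law has pattern $s$.

Separation in any chain mixed graph is *singleton-transitive* (Sadeghi (2017), Proposition 2). This means that if $i,j$ are separated both given $C$ and given $C\cup\{k\}$, then $k$ is separated from $i$ or from $j$ given $C$. Our law violates this property with $C=\{c\}$. It is therefore faithful to no graph.

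*Gaussian laws.* If triangles of both signs occur, then two triangles of opposite signs share an edge. The four triangle signs on their union have product $1$, so exactly two are negative. After relabelling and reversals, the union is $\{1,2,3,4\}$, with $s_{12}=-1$ and the five other signs equal to $1$.

Fix $0<\rho<1$. Let $(X_3,X_4)$ and $(e_1,e_2)$ be independent Gaussian pairs with unit variances, and with correlations $\rho$ and $-\rho$ respectively. Put $X_1=X_3+e_1$ and $X_2=X_4+e_2$. The law is invariant under the permutation $(12)(34)$, so the following table gives all its conditional covariances.

| pair | other vertices $k,l$ | given $\emptyset$ | given $k$ | given $l$ | given $k,l$ |
|---|---|---|---|---|---|
| $1,2$ | $3,4$ | $0$ | $-\rho$ | $-\rho$ | $-\rho$ |
| $3,4$ | $1,2$ | $\rho$ | $\rho/2$ | $\rho/2$ | $0$ |
| $1,3$ | $2,4$ | $1$ | $1$ | $1-\rho^2$ | $1-\rho^2$ |
| $1,4$ | $2,3$ | $\rho$ | $\rho$ | $0$ | $\rho(1-\rho^2)/(2-\rho^2)$ |

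The law has pattern $s$. Adjacent vertices are never separated, so the zeros show that a graph to which it is faithful could join only the pairs $13$ and $24$. The vertices $3$ and $4$ would then lie in different components. This contradicts $\operatorname{Cov}(X_3,X_4)=\rho\neq0$. ∎

We close with the two examples that delimit Theorem 1.

**Example 1 (negative association is not enough).** Let $X_3$ be uniform on $\{0,1,2\}$. Given $X_3$, let $X_1,X_2\in\{-1,1\}$ be independent with means $\delta f(X_3)$ and $\delta g(X_3)$, where $f=(1,3,-4)$ and $g=(4,-3,-1)$. Then $X_1\perp\!\!\!\perp X_2\mid X_3$, while $\operatorname{Cov}(X_1,X_2)=-\delta^2/3$. So the law is not covariance faithful.

For small $\delta>0$ it is strictly positive and negatively associated. The latter means that nondecreasing functions of disjoint sets of variables have nonpositive covariance, and it suffices to check the finitely many nonconstant nondecreasing indicators. Both $f$ and $g$ are negatively correlated with every nonconstant nondecreasing function of $X_3$. The covariance of two such indicators therefore has a negative term of first order in $\delta$, unless one depends only on $X_1$ and the other only on $X_2$. In that case it is a negative multiple of $\delta^2$.

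**Example 2 (condition (R) alone is not enough).** Let $x_1,x_4\in\{-1,1\}$, and let $(x_2,x_3)$ range over the seven points of $\{0,1,2\}^2$ with $1\le x_2+x_3\le3$. Put
$$P(x)=\tfrac1{28}\big(1+\delta x_1f(x_2,x_3)+\delta x_4f(x_3,x_2)\big),$$
where $f(0,1)=1$, $f(2,1)=-1$, and $f=0$ elsewhere. Summing over coordinates shows that $X_1\perp\!\!\!\perp(X_3,X_4)$, that $X_4\perp\!\!\!\perp(X_1,X_2)$, and that $G_0$ is the path $1,2,3,4$. Since $f(x_2,x_3)f(x_3,x_2)=0$, we also have $X_1\perp\!\!\!\perp X_4\mid X_2,X_3$. So (1) fails.

We check (R) for small $\delta>0$. By symmetry it suffices to consider $X_1$ and $X_2$. The regressions of $X_1$ are $0$, $\delta(1-x_2)/2$ and $\delta f(x_2,x_3)$, all nonincreasing on the support.

At $\delta=0$, the probabilities of $X_2\ge1$ and of $X_2\ge2$ given $X_3=0,1,2$ are $(1,\frac23,\frac12)$ and $(\frac12,\frac13,0)$. They decrease strictly, so they still decrease for small $\delta$, whether or not $X_1,X_4$ are given. Finally, whatever else is given, raising $x_1$ or $x_4$ multiplies the conditional weights of $X_2$ by a nonincreasing function of $x_2$. Hence (R) holds.
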